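# SHORT CONVERGENCE PROOFS AND A COUNTEREXAMPLE FOR RANDOMIZED SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semi-infinite programming, randomized algorithms, stochastic approximation, penalty methods, almost sure convergence.

## Abstract

In this paper, we revisit the two convergence theorems of Tadić, Meyn and Tempo for randomized semi-infinite programming. Both concern the event on which the iterates are bounded. The theorem on systems of inequalities is given a short proof under its original assumptions. The theorem on the penalty algorithm for convex problems is shown to be false as originally stated, and is given a short proof under one additional condition. This condition follows from the original assumptions when the local bounds on the constraints are uniform in the constraint index. It also holds whenever the products of step-size and penalty weight have summable cubes. The only stochastic convergence theorem used in the two proofs is the one for $L^2$-bounded martingales.

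## 1 Introduction

This paper is concerned with two algorithms of Tadić, Meyn and Tempo [13], which handle infinitely many constraints by sampling one at each step. The first looks for a feasible point, and the second minimizes a convex function by means of a growing penalty. The main results of [13], its Theorems 2 and 3, assert almost sure convergence on the event that the iterates are bounded. Their proofs are not included there.

The first algorithm is a stochastic gradient method for a possibly nonconvex function. Convergence of the gradients for such methods was proved in [1]. The simplest proofs known to us are those of [9] and [7], and local assumptions are treated in [2], [10]. The usual argument first shows that a weighted sum of squared gradients is finite. It then excludes oscillation by estimating how long the iterates take to pass between small and large gradients. Here that second stage is replaced by another application of the identity used in the first, this time to a bump function. This shortcut uses the boundedness of the iterates, which [1], [7], [9] do not assume.

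For the second algorithm, let $\gamma_n$ be the step-size and $\delta_n$ the penalty weight. The closest earlier work is the expanded version [14] of [13]. As we recall it (we have not rechecked its statement), it assumes $\sum_n\gamma_n^2\delta_n^2<\infty$, whereas [13] allows $\gamma_n\delta_n$ to vanish slowly. A related method for finitely many linear constraints is analyzed in [8] through Hoffman's error bound, and rates for a multi-stage penalty method are obtained in [5].

Theorem 3 of [13] cannot be proved as stated. We give an example which satisfies all of its assumptions, and whose iterates are almost surely bounded but do not converge to the solution. We prove the theorem under an additional condition, C6 below, which covers the square-summable case and many others. The proof lowers the penalty weight to a constant in a pathwise inequality before averaging. The remaining noise is then of order $\gamma_n$ instead of $\gamma_n\delta_n$, and a scalar recursion finishes the argument. No error bound, Lagrange multiplier or limiting differential equation is needed.

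Section 2 introduces the problems and the notation, and Section 3 gives their stochastic representation. The two algorithms are treated in Sections 4 and 5, and the counterexample in Section 6. Theorems 1–3 are numbered as in [13].

## 2 Problems and Notation

For Borel-measurable $f:R^p\to R$ and $g:R^p\times R^q\to R$, let

$$D=\{x\in R^p: g(x,y)\le0\ \text{ for all } y\in R^q\}.$$

The two problems are to find a point of $D$, and to minimize $f$ over $D$. Given a Borel probability measure $\mu$ on $R^q$ and a continuous function $h:R\to[0,\infty)$, put

$$F(x,y)=h(g(x,y)),\qquad \psi(x)=\int F(x,y)\,\mu(dy).$$

We write $\|\cdot\|$ and $d(\cdot,\cdot)$ for the Euclidean norm and distance, $B_\rho=\{x\in R^p:\|x\|\le\rho\}$ and $t_+=\max\{t,0\}$.

Both algorithms use i.i.d. samples $\{Y_n\}_{n\ge1}$ from $\mu$ and an initial point $X_0$ independent of them. Their iterates $X_n$ are adapted to $\mathcal F_n=\sigma(X_0,Y_1,\dots,Y_n)$. The event $\{\sup_n\|X_n\|<\infty\}$ is the union of the events

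$$\Omega_\rho=\{X_n\in B_\rho\ \text{ for all } n\ge0\},\qquad \rho=1,2,\dots,$$

so it is enough to prove convergence on each $\Omega_\rho$.

We use Taylor's bound in the following form. If $\nabla u$ is $L$-Lipschitz on a ball containing $x$ and $x'$, then

$$|u(x')-u(x)-\langle\nabla u(x),x'-x\rangle|\le \tfrac L2\|x'-x\|^2. \tag{1}$$

## 3 Stochastic Representation of the Constraints

The representation rests on three assumptions.

**A1** *Every nonempty open set has positive $\mu$-measure.*

**A2** *For each $x$, the function $g(x,\cdot)$ is continuous.*

**A3** *$h(t)=0$ if and only if $t\le0$.*

**Theorem 1** *Under A1–A3, $D=\{x:\psi(x)=0\}$.*

**Proof** The argument is that of [13]. By A3, $\psi(x)=0$ exactly when $\{y:g(x,y)>0\}$ is $\mu$-null. This set is open by A2, so by A1 it is null exactly when it is empty. ■

## 4 The Algorithm for Systems of Inequalities

From now on, $h$ and all the functions $g(\cdot,y)$ are differentiable, and

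$$G(x,y)=\nabla_xF(x,y)=h'(g(x,y))\nabla_xg(x,y).$$

For deterministic step-sizes $\gamma_n>0$, the first algorithm is

$$X_{n+1}=X_n-\gamma_{n+1}G(X_n,Y_{n+1}),\qquad n\ge0. \tag{2}$$

The assumptions are those of [13].

**B1** *$\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.*

**B2** *For each $\rho\ge1$ there is a Borel-measurable $\phi_\rho:R^q\to[1,\infty)$ with $\int\phi_\rho^4\,d\mu<\infty$ such that, for $x,x'\in B_\rho$ and $y\in R^q$,*

$$\max\{F(x,y),\,|h'(g(x,y))|,\,\|\nabla_xg(x,y)\|\}\le\phi_\rho(y),$$
$$|h'(g(x,y))-h'(g(x',y))|\le\phi_\rho(y)\|x-x'\|,$$
$$\|\nabla_xg(x,y)-\nabla_xg(x',y)\|\le\phi_\rho(y)\|x-x'\|.$$

**B3** *The set $C=\{x:\nabla\psi(x)=0\}$ is contained in $D$.*

By B2, on $B_\rho$ the function $G(\cdot,y)$ is bounded by $\phi_\rho^2(y)$ and is $2\phi_\rho^2(y)$-Lipschitz. Dominated convergence then gives $\nabla\psi(x)=\int G(x,y)\,\mu(dy)$, and $\nabla\psi$ is Lipschitz on every ball.

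The following standard fact controls the noise in both algorithms.

**Lemma 1** *Let B1 and B2 hold, and let $\{X_n\}$ be adapted to $\{\mathcal F_n\}$. Let $k$ be a Borel-measurable function with $|k(x,y)|\le M\phi_\rho^2(y)$ on $B_\rho\times R^q$, where $M$ is a constant. Then*

$$\sum_n\gamma_{n+1}\Big(k(X_n,Y_{n+1})-\int k(X_n,y)\,\mu(dy)\Big)$$

*converges w.p.1 on $\Omega_\rho$.*

**Proof** Replace the $n$th term by zero when $X_n\notin B_\rho$, which changes nothing on $\Omega_\rho$. The new terms are martingale differences with second moments at most $M^2\gamma_{n+1}^2\int\phi_\rho^4\,d\mu$. Their partial sums form an $L^2$-bounded martingale, and every such martingale converges w.p.1 [4, Chapter VII]. ■

**Theorem 2** *Under B1 and B2, the iterates (2) satisfy $d(X_n,C)\to0$ w.p.1 on $\{\sup_n\|X_n\|<\infty\}$. If B3 also holds, then $d(X_n,D)\to0$ w.p.1 on that event.*

**Proof** All statements below hold w.p.1 on $\Omega_\rho$. Let $u$ be a function whose gradient is Lipschitz on $B_\rho$. By (1),

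$$u(X_{n+1})-u(X_n)=-\gamma_{n+1}\langle\nabla u(X_n),G(X_n,Y_{n+1})\rangle+O\big(\gamma_{n+1}^2\phi_\rho^4(Y_{n+1})\big).$$

The remainders are absolutely summable, since $\sum_n\gamma_n^2\phi_\rho^4(Y_n)$ has finite expectation. Lemma 1 with $k=\langle\nabla u,G\rangle$ therefore shows that

$$u(X_n)+\sum_{i<n}\gamma_{i+1}\langle\nabla u(X_i),\nabla\psi(X_i)\rangle\quad\text{has a finite limit.} \tag{3}$$

First take $u=\psi$. As $\psi\ge0$, we get $\sum_n\gamma_{n+1}\|\nabla\psi(X_n)\|^2<\infty$. Let $U$ be a closed ball disjoint from $C$, with center $z$ and radius $r>0$. Since $\|\nabla\psi\|$ has a positive minimum on $U$,

$$\sum_{n:\,X_n\in U}\gamma_{n+1}<\infty. \tag{4}$$

Now take $u(x)=(r^2-\|x-z\|^2)_+^2$. Its gradient is Lipschitz and vanishes outside $U$. By (4), the series in (3) converges absolutely, so $u(X_n)$ converges. The limit is zero, because (4) and $\sum_n\gamma_n=\infty$ force $X_n\notin U$ infinitely often. Thus $\{X_n\}$ has no limit point in the interior of $U$.

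Countably many such interiors cover the open set $R^p\setminus C$. Hence all limit points of the bounded sequence $\{X_n\}$ lie in $C$, and under B3 they lie in $D$. ■

**Remark** The further assumptions made in [13] for this theorem, namely A1–A3 and $D\ne\emptyset$, are not needed. Test function identities such as (3) are classical in stochastic approximation (see, e.g., [6]). The simplification lies in the second choice of $u$.

## 5 The Algorithm for Semi-Infinite Optimization

Let $\delta_n>0$ be an increasing deterministic sequence, and put $a_n=\gamma_n\delta_n$. The second algorithm is

$$X_{n+1}=X_n-\gamma_{n+1}\nabla f(X_n)-a_{n+1}G(X_n,Y_{n+1}),\qquad n\ge0. \tag{5}$$

The assumptions of [13] are as follows.

**C1** *The step-sizes satisfy B1.*

**C2** *$\delta_n\to\infty$, $a_n\to0$ and $(\delta_{n+1}-\delta_n)/a_{n+1}\to0$.*

**C3** *$f$ is convex, with a locally Lipschitz gradient.*

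**C4** *B2 holds, and $h$ and all the functions $g(\cdot,y)$ are convex.*

**C5** *The set $S$ of minimizers of $f$ over $D$ is nonempty.*

The set $S$ is closed, and we denote the value of $f$ on it by $f_*$. By A3 and C4, $h$ is nondecreasing, so each $F(\cdot,y)$ is convex.

Theorem 3 of [13] asserts that, under A1–A3 and C1–C5, the iterates converge to the minimizer $x_*$ w.p.1 on $\{\sup_n\|X_n\|<\infty\}$. This presupposes $S=\{x_*\}$, since for constant $f$ every feasible point is fixed by (5). Section 6 shows that the assertion fails even with a unique minimizer. We therefore add one condition.

**C6** *For each $\rho\ge1$, $\ \sum_n a_n\int(a_n\phi_\rho^2-\tfrac18)_+\,d\mu<\infty$.*

Given B2, this condition holds in each of the following cases.

(a) $a_n\to0$ and each $\phi_\rho$ is bounded. Only finitely many terms are then nonzero, so C6 adds nothing to C2.

(b) $\sum_na_n^3<\infty$, which includes the case $\sum_na_n^2<\infty$. This follows from $(t-\frac18)_+\le2t^2$.

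(c) For some $s\ge1$, $\sum_na_n^{s+1}<\infty$ and each $\phi_\rho^{2s}$ is integrable. This follows from $(t-\frac18)_+\le(8t)^s$ for $t\ge0$.

Condition C6 enters through a local form of the familiar bound on the gradient of a smooth nonnegative function (see, e.g., [12]).

**Lemma 2** *Let A3 and C4 hold. For $x\in B_\rho$, $y\in R^q$ and $a>0$,*

$$2a^2\|G(x,y)\|^2\le aF(x,y)+2a\big(a\phi_{\rho+1}^2(y)-\tfrac18\big)_+.$$

**Proof** Suppress $y$, and write $\phi=\phi_{\rho+1}(y)$ and $G=G(x,y)$. We may assume $G\ne0$. Convexity and $F\ge0$ give $\|G\|\le F(x+G/\|G\|)\le\phi$. Hence $x'=x-G/(2\phi^2)$ lies in $B_{\rho+1}$, and (1) yields $0\le F(x')\le F(x)-\|G\|^2/(4\phi^2)$. Therefore

$$2a^2\|G\|^2-aF(x)\le2a\frac{\|G\|^2}{\phi^2}\big(a\phi^2-\tfrac18\big)\le2a\big(a\phi^2-\tfrac18\big)_+.\qquad■$$

**Theorem 3** *Let A1–A3, C1 and C3–C6 hold, and let $\delta_n\to\infty$ (the rest of C2 is not required). Then the iterates (5) satisfy $d(X_n,S)\to0$ and $f(X_n)\to f_*$ w.p.1 on $\{\sup_n\|X_n\|<\infty\}$. In particular, if $S=\{x_*\}$, then $X_n\to x_*$ w.p.1 on that event.*

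**Proof** By Lemma 1 and C6, the two series

$$\sum_n\gamma_{n+1}\big(\psi(X_n)-F(X_n,Y_{n+1})\big),\qquad \sum_na_n\big(a_n\phi_{\rho+1}^2(Y_n)-\tfrac18\big)_+ \tag{6}$$

converge w.p.1 on $\Omega_\rho$. Fix a sample path in $\Omega_\rho$ on which they do. The rest of the proof is deterministic.

Put $V_n=d(X_n,S)^2$, and let $z$ be a point of $S$ nearest to $X_n$. Expand $\|X_{n+1}-z\|^2$ and use convexity, together with $f(z)=f_*$ and $F(z,\cdot)=0$. This gives

$$\begin{aligned}V_{n+1}\le{}&V_n-2\gamma_{n+1}(f(X_n)-f_*)-2a_{n+1}F(X_n,Y_{n+1})\\&+2\gamma_{n+1}^2\|\nabla f(X_n)\|^2+2a_{n+1}^2\|G(X_n,Y_{n+1})\|^2.\end{aligned} \tag{7}$$

Apply Lemma 2 to the last term. Since $\nabla f$ is bounded on $B_\rho$, C1 and (6) show that

$$V_{n+1}\le V_n-\gamma_{n+1}\big[2(f(X_n)-f_*)+\delta_{n+1}F(X_n,Y_{n+1})\big]+r_{n+1}, \tag{8}$$

where $r_n\ge0$ and $\sum_nr_n<\infty$.

Fix $\varepsilon>0$, and put $Q_m=2(f-f_*)+m\psi$ for $m\ge1$. By Theorem 1, every $x\notin S$ has $\psi(x)>0$ or $f(x)>f_*$. So the increasing open sets $\{Q_m>0\}$ cover $R^p\setminus S$. By compactness, there are $m$ and $c>0$ such that

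$$Q_m(x)\ge c\quad\text{whenever } x\in B_\rho \text{ and } d(x,S)^2\ge\varepsilon. \tag{9}$$

Since $F\ge0$, we may replace $\delta_{n+1}$ by $m$ in (8) for all large $n$. Thus

$$V_{n+1}\le V_n-\gamma_{n+1}Q_m(X_n)+w_{n+1},$$

where $w_{n+1}=r_{n+1}+m\gamma_{n+1}(\psi(X_n)-F(X_n,Y_{n+1}))$. The series $\sum_nw_n$ converges by (6). Set $W_n=V_n+\sum_{i>n}w_i$. Then there is $N$ such that, for $n\ge N$,

$$W_{n+1}\le W_n-\gamma_{n+1}Q_m(X_n),\qquad |W_n-V_n|\le\varepsilon,\qquad \gamma_{n+1}|Q_m(X_n)|\le\varepsilon.$$

If $W_n\ge2\varepsilon$, then (9) applies to $X_n$. Otherwise $W_{n+1}\le3\varepsilon$. In both cases,

$$W_{n+1}\le\max\{3\varepsilon,\ W_n-c\gamma_{n+1}\}. \tag{10}$$

By induction, $W_n\le\max\{3\varepsilon,\,W_N-c\sum_{i=N+1}^n\gamma_i\}$. As $\sum_n\gamma_n=\infty$, it follows that $V_n\le4\varepsilon$ for all large $n$. Hence $V_n\to0$. All limit points of the bounded sequence $\{X_n\}$ thus lie in $S$, so $f(X_n)\to f_*$. ■

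**Remark** If $\sum_na_n^2<\infty$, Lemma 2 can be skipped. The last term of (7) is then summable w.p.1 on $\Omega_\rho$, being at most $2a_{n+1}^2\phi_\rho^4(Y_{n+1})$.

**Remark** Recursions of the form (10) go back to Derman and Sacks [3], and (9) is the classical compactness argument for penalty functions. Pathwise decrease of the distance to feasible points is familiar from random feasibility methods [11]. The step which joins these ingredients is the replacement of $\delta_{n+1}$ by $m$ before $F$ is replaced by its mean.

## 6 A Counterexample for Slowly Vanishing Penalty Steps

This section shows that C6 cannot simply be dropped, even when all of C2 holds. Let $p=q=1$, $X_0=0$, and

$$f(x)=\tfrac12(x-1)^2,\qquad g(x,y)=|y|x-1,\qquad h(t)=\int_0^t\min\{s_+,1\}\,ds,$$

$$\mu(dy)=\tfrac12e^{-|y|}dy,\qquad \gamma_n=n^{-2/3},\qquad \delta_n=\frac{n^{2/3}}{\log(n+2)}.$$

We use Lévy's extension of the Borel–Cantelli lemma [4, Chapter VII]: for adapted random variables $\xi_n\in[0,1]$, w.p.1 the series $\sum_n\xi_n$ and $\sum_nE(\xi_n\mid\mathcal F_{n-1})$ converge or diverge together.

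**Theorem 4** *These data satisfy A1–A3 and C1–C5, with $S=\{0\}$. With probability one, the iterates (5) are bounded and do not converge to $0$.*

**Proof** Here $D=(-\infty,0]$, so $S=\{0\}$. Assumptions A1–A3, C1 and C3 are immediate, and C4 holds with $\phi_\rho(y)=1+\rho|y|$. The sequence $\delta_n$ increases to infinity, $a_n=1/\log(n+2)$ tends to zero, and $1-\delta_n/\delta_{n+1}\le1/(n+1)=o(\gamma_{n+1})$. This gives C2. The algorithm reads

$$X_n=X_{n-1}+\gamma_n(1-X_{n-1})-J_n,\qquad J_n=a_n|Y_n|\min\{(|Y_n|X_{n-1}-1)_+,1\}. \tag{11}$$

Since $\gamma_n\le1$ and $J_n\ge0$, induction gives $X_n\le1$. The probabilities $P(a_n|Y_n|>2)=(n+2)^{-2}$ are summable, so w.p.1 $J_n\le2$ for all large $n$. Also, $J_n=0$ when $X_{n-1}\le0$. Hence $X_n\ge\min\{X_{n-1},-2\}$ for all large $n$, and the iterates are bounded w.p.1.

Suppose that $X_{n-1}=x>0$. Then $J_n>0$ exactly when $|Y_n|>1/x$. If $|Y_n|\ge1/x+t$ with $t>0$, then

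$$J_n\ge a_n\min\{|Y_n|xt,\,|Y_n|\}\ge a_nt.$$

Take $t=1/(4a_n)$. Since $|Y_n|$ is exponential with mean one and independent of $\mathcal F_{n-1}$,

$$P(J_n\ge\tfrac14\mid\mathcal F_{n-1})\ge(n+2)^{-1/4}P(J_n>0\mid\mathcal F_{n-1}). \tag{12}$$

This also holds when $X_{n-1}\le0$, as both sides then vanish.

The remaining statements hold w.p.1 on the event $\{X_n\to0\}$. By (11), $J_n\to0$, so Lévy's lemma shows that the left side of (12) is summable. The right side is then summable too, and a second application of the lemma gives

$$\sum_{n:\,J_n>0}(n+2)^{-1/4}<\infty.$$

Thus only $O(n^{1/4})$ of $J_1,\dots,J_n$ are nonzero, and $\sum_{i\le n}J_i=O(n^{1/4})$. However, summing (11) gives

$$\sum_{i\le n}J_i=\sum_{i\le n}\gamma_i(1-X_{i-1})-X_n\sim3n^{1/3}.$$

These estimates are incompatible, so $P(X_n\to0)=0$. ■

**Remark** For the same problem and step-sizes, every choice $\delta_n=n^b$ with $0<b<2/3$ satisfies C6 by case (c), so Theorem 3 applies. Square-summability of $a_n$ would require $b<1/6$. We do not claim that C6 is necessary for convergence.
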